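# Estimating the Confidence Radius in Stochastic Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ diffusing particles on the torus $\mathbb T^d$, observed continuously for a time $t$. They attract one another with known strength whenever their distance is below an unknown radius. For a system in equilibrium, the maximum likelihood estimator of the radius has error of order $1/t$ below the critical strength, however large $N$ is, and of order $(t+\sqrt{Nt})^{-1}$ above it. At the critical strength, for $d=1$ and a radius of at least a quarter of the period, the order is $(t+N^{1/4}\sqrt t)^{-1}$. Two-point lower bounds, with the initial law held fixed, match all three rates. Above the critical strength, we also identify the limit of the log-likelihood ratio when the free energy minimiser is unique up to translation, which we prove for strong interactions. The limit is the sum of a Gaussian shift term and an independent Brownian change-point term, and both are present when $t\asymp N$.

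## 1 Introduction

### 1.1 Background

The noisy Hegselmann–Krause model of opinion dynamics is the interacting particle system (IPS)

$$
\mathrm dx_t^{i}=\frac1N\sum_{j=1}^N\phi_\theta(x_t^{i}-x_t^{j})\,\mathrm dt+\mathrm dw_t^i,\qquad \phi_\theta(z)=-\kappa z\,\mathbb 1_{\{|z|\le\theta\}}. \tag{1}
$$

Here $\kappa>0$ is the interaction strength, $\theta$ is the confidence radius, and the $w^i$ are independent Brownian motions. As $N\to\infty$, a typical particle follows the McKean–Vlasov SDE

$$
\mathrm dx_t=(\phi_\theta*\mu_t)(x_t)\,\mathrm dt+\mathrm dw_t,\qquad \mu_t=\mathrm{Law}(x_t). \tag{2}
$$

On the torus, models of this kind pass from a disordered phase to a clustered phase as $\kappa$ increases [CP10, WLEC17, MR26].

Likelihood inference for particle systems goes back to [Kas90]. Recent results include:

- asymptotic normality and local asymptotic normality as $N\to\infty$ [SKPP, DMH23];
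- rates in both $N$ and $t$ for linear interactions [Che21];
- online estimation [SKPP23, SKP26].

These results require the kernel to be differentiable in the parameter. Estimation of the confidence bound in a discrete-time model is studied in [BLG+25].

### 1.2 Motivation

Sharrock, Kantas, Pavliotis and Parpas [SKPP] use the kernel in (1) as their final example. Before estimating the radius, they replace the indicator by a smooth function. We ask how accurately the radius can be estimated if the indicator is kept.

Two standard theories suggest different answers. Convolution with a continuous density makes the drift in (2) differentiable in $\theta$, which suggests a Gaussian error of order $(Nt)^{-1/2}$. However, (1) is a diffusion whose drift jumps across unknown surfaces. For scalar ergodic diffusions, such a threshold is estimated at rate $1/t$, with a non-Gaussian limit [IK81, Kut12].

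Both effects occur. Informally, changing the radius by $h$ produces a Kullback–Leibler divergence of about

$$
\tfrac12\big(J\,t|h|+I\,Nth^2\big).
$$

The first term comes from individual pairs whose distance is close to $\theta$. The second is the mean-field Fisher information, which vanishes when opinions are uniformly distributed. We prove the following results on the torus, with $\kappa$ known.

- Theorem 1 gives error bounds for any initial law, after one unit of burn-in time. It needs no convexity or mixing assumption.
- Theorem 2 gives sharp rates in equilibrium, uniformly in $N$ and $t$. It covers every non-critical strength, and the critical strength when $d=1$ and the radius is at least $1/4$.
- Theorem 3 gives equilibrium limit laws for fixed $N$, in the disordered phase, and in the clustered phase under a uniqueness condition. One confidence set is asymptotically valid in all three cases.

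To our knowledge, neither these rates nor the combined limit have been obtained before. A related transition is known for Poisson processes whose intensity changes over an interval that shrinks with the sample size [AD21]. In our problem the jump is fixed, and the regular component is created by the interaction.

## 2 The Model

### 2.1 The Particle System and Its Equilibria

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with differences represented in $[-\frac12,\frac12)^d$. The true radius $\theta_0$ lies in the interior of a compact interval $\Theta\subset(0,\frac12)$. Throughout, $N\ge2$ and $t\ge1$.

Since its drift is bounded, (1) is well posed. We start it at time $-1$ from a law $\nu$ which does not vary with $\theta$, and observe it on $[0,t]$. We write $\mathbb P_\theta$ for its law, $\mathbb P=\mathbb P_{\theta_0}$, and $\mu_s^N$ for the empirical measure. The burn-in serves only to smooth singular initial configurations.

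We have $\phi_\theta=\nabla U_\theta$, where $U_\theta(z)=\frac\kappa2(\theta^2-|z|^2)_+$. Set $U=U_{\theta_0}$, $\bar U=U-\int U$, and

$$
\Phi(\mu)=\iint\bar U(x-y)\,\mu(\mathrm dx)\mu(\mathrm dy),\qquad H(\rho)=\int\rho\log\rho .
$$

Under $\theta_0$, the IPS is ergodic with invariant law $\pi^N\propto e^{N\Phi(\mu^N)}\mathrm dx$. Let $\mathcal M$ be the set of minimisers of the free energy $H-\Phi$, and define

$$
\kappa_c=\sup\{\kappa:\ \Phi(\rho)\le H(\rho)\text{ for every probability density }\rho\}.
$$

Pinsker's inequality gives $\kappa_c>0$, and a concentrated density shows that $\kappa_c<\infty$. Since $\Phi$ is linear in $\kappa$, we have $\mathcal M=\{1\}$ for $\kappa<\kappa_c$, and $1\notin\mathcal M$ for $\kappa>\kappa_c$. We use two standard facts.

**(E1)** The set $\mathcal M$ is weakly compact. Its elements satisfy $\rho\propto e^{2U*\rho}$, so they are positive and Lipschitz. By Sanov's theorem and Varadhan's lemma, the weak distance from $\mu^N$ to $\mathcal M$ tends to zero in $\pi^N$-probability.

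**(E2)** For fixed $m$, the $m$-particle marginal densities of $\pi^N$ are bounded above and below, and Lipschitz, uniformly in $N$. This follows from $|\nabla_{x^i}\log\pi^N|\le\kappa$.

Write $\hat\mu(n)=\int e^{-2\pi\mathrm i n\cdot x}\mu(\mathrm dx)$, and let $e_1,\dots,e_d$ be the coordinate vectors. We measure clustering by

$$
R(\mu)=\sum_{k=1}^d|\hat\mu(e_k)|^2,\qquad \bar R_t=\frac1t\int_0^tR(\mu^N_s)\,\mathrm ds .
$$

### 2.2 The Likelihood Function

Conditionally on the configuration at time $0$, the log-likelihood is

$$
\mathcal L_t^N(\theta)=\sum_{i=1}^N\Big[\int_0^t\langle\phi_\theta*\mu_s^N(x_s^i),\mathrm dx_s^i\rangle-\frac12\int_0^t|\phi_\theta*\mu_s^N(x_s^i)|^2\mathrm ds\Big].
$$

Section 3.2 shows that it has a version which is continuous in $\theta$. The maximum likelihood estimator $\hat\theta_t^N$ is its smallest maximiser on $\Theta$.

For distinct $\theta,\theta'\in\Theta$, we always write $h=|\theta-\theta'|$, $g=\phi_{\theta'}-\phi_\theta$, and

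$$
G^i(x)=\frac1N\sum_{j\ne i}g(x^i-x^j),\qquad q=\sum_i|G^i|^2,\qquad Q(\theta,\theta')=\int_0^tq(x_s)\,\mathrm ds .
$$

Under $\mathbb P$,

$$
\ell(\theta):=\mathcal L_t^N(\theta)-\mathcal L_t^N(\theta_0)=M(\theta)-\tfrac12Q(\theta_0,\theta). \tag{3}
$$

Here $M(\theta)$ is the terminal value of a continuous martingale, $M(\theta_0)=0$, and $M(\theta)-M(\theta')$ has quadratic variation $Q(\theta,\theta')$.

Constants $c,C>0$ may change from line to line, but never depend on $N,t,h$ or $\nu$. The function $g$ is odd, bounded, and supported on an annulus of width $h$. Moreover,

$$
\int|g|\le Ch,\qquad\int|g|^2\ge ch,\qquad|\hat g(e_k)|\ge ch. \tag{4}
$$

For the last bound, note that $\partial_\theta\hat U_\theta(e_k)=\kappa\theta\int_{|z|\le\theta}\cos(2\pi z_k)\,\mathrm dz$. Integrating first in $z_k$ shows that this is positive for $0<\theta<\frac12$.

## 3 Parameter Estimation from an Arbitrary Initial Law

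### 3.1 Main Results (Part I)

**Theorem 1.** *For every initial law $\nu$, all $N\ge2$, $t\ge1$, $y\ge1$ and $\eta\in(0,1)$,*

$$
\mathbb P\big(t|\hat\theta_t^N-\theta_0|\ge y\big)\le C\Big(1+\frac Nt\Big)e^{-cy},
$$

$$
\mathbb P\big((t+\sqrt{Nt})|\hat\theta_t^N-\theta_0|\ge y,\ \bar R_t\ge\eta\big)\le C_\eta\,y^{-1/2}.
$$

*The constants depend only on $d,\kappa,\Theta$ and, where indicated, $\eta$.*

The event $\{\bar R_t\ge\eta\}$ can be checked from the data. In particular, the second bound applies to metastable clusters.

### 3.2 Proof of Theorem 1

We first estimate the information in one short time block. The comparison with independent particles follows an idea from [Lac18, DMH22].

**Lemma 1.** *There is $\tau_0\in(0,\frac12]$ with the following property. Let $\tau\in[\tau_0/2,\tau_0]$, start (1) with radius $\theta_0$ from any configuration $x$ at time $0$, and set $Y=\int_\tau^{2\tau}q(x_s)\mathrm ds$. Then, uniformly in $x$,*

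$$
\mathbb E_xY^2\le C(h+Nh^2)^2,\qquad \mathbb P_x(Y\ge ch)\ge c,\qquad
\mathbb E_x\Big(cNh^2\int_\tau^{2\tau}R(\mu_s^N)\mathrm ds-Y\Big)_+\le Ch .
$$

*Proof.* **Step 1: change of measure.** Equation (2) is well posed for bounded measurable kernels [Lac18]. Let $\bar\mu_s$ be its marginal flow, with radius $\theta_0$, started from the empirical measure of $x$. Under $\bar{\mathbb P}$, let the particles move independently from the points $x^i$, with drift $\phi_{\theta_0}*\bar\mu_s$. Their densities $p_s^i$ satisfy $\frac1N\sum_ip^i_s=\bar\mu_s$.

The density $D=\mathrm d\mathbb P_x/\mathrm d\bar{\mathbb P}$ on $[0,2\tau]$ is a stochastic exponential with integrands $\beta_s^i=\phi_{\theta_0}*(\mu_s^N-\bar\mu_s)(x_s^i)$. Given $x_s^i$, the vector $N\beta_s^i$ is a sum of $N-1$ independent, bounded, centred terms and one further bounded term. Hoeffding's inequality gives $\bar{\mathbb E}\exp(c_0N|\beta_s^i|^2)\le C$ for some $c_0>0$. If $12\tau_0\le c_0$, Jensen's inequality in $(i,s)$ yields

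$$
\bar{\mathbb E}e^{6V}\le C,\qquad V=\int_0^{2\tau}\sum_i|\beta_s^i|^2\mathrm ds .
$$

By Cauchy–Schwarz, $\bar{\mathbb E}D^p\le(\bar{\mathbb E}e^{(2p^2-p)V})^{1/2}$ for real $p$. Hence

$$
\bar{\mathbb E}D^2+\bar{\mathbb E}D^{-1}\le C. \tag{5}
$$

On bounded time intervals, Brownian motion with bounded drift has transition densities with two-sided Gaussian bounds. The constants depend only on the dimension and the drift bound [Aro68]. Thus $c\le p_s^i\le C$ for $s\in[\tau,2\tau]$. Also, after time $s\le1$, a particle started anywhere lies in a given translate of $\operatorname{supp}g$ with probability at most $Ch/\sqrt s$.

**Step 2: decomposition.** Let $\|\cdot\|$ be the norm of $L^2([\tau,2\tau];\mathbb R^d)$. Conditioning on the path of particle $i$, write

$$
G^i(x_s)=m_s^i+\Delta_s^i,\qquad m_s^i=\frac1N\sum_{j\ne i}g*p_s^j(x_s^i),\qquad \Delta^i_s=\frac1N\sum_{j\ne i}\xi_s^{ij},
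$$

where $\xi_s^{ij}=g(x_s^i-x_s^j)-g*p_s^j(x_s^i)$. Put $Y_1=\sum_i\|m^i\|^2$ and $Y_2=\sum_i\|\Delta^i\|^2$. Then

$$
\tfrac12Y_1-Y_2\le Y\le2Y_1+2Y_2,\qquad\bar{\mathbb E}Y=\bar{\mathbb E}Y_1+\bar{\mathbb E}Y_2 .
$$

The summands of $Y_1$ are independent and bounded by $Ch^2$.

Given path $i$, the $\xi^{ij}$ are independent and centred. From any starting time and position of particle $j$, the expected time that $x^i-x^j$ spends in $\operatorname{supp}g$ before $2\tau$ is at most $C\int_0^1hs^{-1/2}\mathrm ds\le Ch$. By the Markov property, the fourth moment of this occupation time is at most $4!(Ch)^4$. So the conditional expectation of $\|\xi^{ij}\|^8$ is at most $Ch^4$. The Marcinkiewicz–Zygmund inequality in Hilbert space now gives $\bar{\mathbb E}\|\Delta^i\|^8\le C(h/N)^4$, and therefore

$$
\bar{\mathbb E}Y_2^4\le Ch^4 .
$$

Since $p_s^j\ge c$ and $\int g=0$, the conditional variance of $g(x_s^i-x_s^j)$ is at least $c\int|g|^2$. Thus $\bar{\mathbb E}Y_2\ge ch$.

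**Step 3: the three bounds.** We have $\bar{\mathbb E}Y^4\le C(h+Nh^2)^4$, so (5) gives the first bound.

Next, $\operatorname{Var}Y_1\le Ch^2\bar{\mathbb E}Y_1$ and $\bar{\mathbb E}Y\ge ch$, so $\bar{\mathbb E}Y^2\le C(\bar{\mathbb E}Y)^2$. The Paley–Zygmund inequality gives $\bar{\mathbb P}(Y\ge ch)\ge c$. The second bound follows because $\bar{\mathbb P}(E)^2\le\mathbb P_x(E)\,\bar{\mathbb E}D^{-1}$ for every event $E$.

Finally, $p_s^i\ge c$, Parseval's identity and (4) give

$$
\bar{\mathbb E}Y_1\ge cN\int_\tau^{2\tau}\|g*\bar\mu_s\|_{L^2}^2\,\mathrm ds-Ch^2\ge cNh^2\int_\tau^{2\tau}R(\bar\mu_s)\,\mathrm ds-Ch^2 .
$$

Chernoff's bound gives $\bar{\mathbb P}(Y_1\le\frac12\bar{\mathbb E}Y_1)\le\exp(-c\bar{\mathbb E}Y_1/h^2)$. Hence $(\frac12\bar{\mathbb E}Y_1-Y_1)_+$ has $L^2(\bar{\mathbb P})$ norm at most $Ch^2$. Also $R(\mu_s^N)\le2R(\bar\mu_s)+2R(\mu_s^N-\bar\mu_s)$, and by independence the last term has $L^2(\bar{\mathbb P})$ norm at most $C/N$.

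Combining these estimates with $Y\ge\frac12Y_1-Y_2$, the positive part in the third bound has $L^2(\bar{\mathbb P})$ norm at most $Ch$. We conclude by (5). ∎

Choose $\tau\in[\tau_0/2,\tau_0]$ so that $t/\tau$ is an even integer. Apply Lemma 1 to each block $[l\tau,(l+1)\tau]$, using the Markov property at time $(l-1)\tau$. This gives

$$
\|Q(\theta,\theta')\|_{L^2(\mathbb P)}\le Ct(h+Nh^2), \tag{6}
$$

$$
\mathbb Ee^{-Q(\theta,\theta')}\le e^{-cth}, \tag{7}
$$

$$
\mathbb E\big(cNth^2\bar R_t-Q(\theta,\theta')\big)_+\le Cth. \tag{8}
$$

For (7), we keep alternate blocks and use $\mathbb E_xe^{-Y}\le1-ch$. By (6), Theorem 1 is the case $\chi=N$ of the next result.

**Lemma 2.** *Suppose that $\chi\in[1,N]$ and that, for all $\theta,\theta'$,*

$$
\|Q(\theta,\theta')\|_{L^2(\mathbb P)}\le K\omega(h),\qquad\omega(h):=t(h+\chi h^2). \tag{9}
$$

*Then, for $y\ge1$ and $\eta\in(0,1)$, with constants depending also on $K$ but not on $\chi$,*

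$$
\mathbb P(t|\hat\theta_t^N-\theta_0|\ge y)\le C(1+\chi/t)e^{-cy}, \tag{10}
$$

$$
\mathbb P\big((t+\sqrt{\chi t})|\hat\theta_t^N-\theta_0|\ge y,\ N\bar R_t\ge\eta\chi\big)\le C_\eta y^{-1/2}. \tag{11}
$$

*Proof.* Let $\Gamma(\theta)\in L^2([0,t];\mathbb R^{Nd})$ be the difference between the drifts at $\theta$ and $\theta_0$ along the observed path. Thus $\|\Gamma(\theta)-\Gamma(\theta')\|^2=Q(\theta,\theta')$. By (9) and the Burkholder–Davis–Gundy inequality, the increments of $M$ and $\Gamma$ have fourth moments at most $C\omega(h)^2$.

Since $\omega(h)\le h\omega(\delta)/\delta$ for $h\le\delta$, Kolmogorov's criterion provides continuous versions. On any interval of length at most $\delta$, their oscillations satisfy

$$
\mathbb E(\operatorname{osc}M)^4+\mathbb E(\operatorname{osc}\Gamma)^4\le C\omega(\delta)^2. \tag{12}
$$

Let $S_\delta=\{\theta\in\Theta:\delta\le|\theta-\theta_0|\le2\delta\}$. For an event $E$ and $0<v\le\omega(\delta)$, put

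$$
a=e^{-v/512}+\sup_{\theta\in S_\delta}\mathbb P(Q(\theta_0,\theta)<v,\ E).
$$

Cover $S_\delta$ by at most $2n$ subintervals of length at most $\delta/n$. Choose a point $\theta_l$ in each, and write $Q_l=Q(\theta_0,\theta_l)$. Suppose that on the $l$-th interval

$$
Q_l\ge v,\qquad M(\theta_l)\le Q_l/16,\qquad\operatorname{osc}\Gamma\le\sqrt v/2,\qquad\operatorname{osc}M\le v/32 .
$$

Then $\ell\le Q_l/16+v/32-Q_l/8<0$ throughout that interval.

The exponential martingale inequality gives $\mathbb P(M(\theta_l)>Q_l/16,\ Q_l\ge v)\le e^{-v/512}$. Together with (12), this shows that

$$
\mathbb P(\hat\theta_t^N\in S_\delta,\ E)\le2na+\frac{C\omega(\delta)^2}{nv^2}\le C\sqrt a\,\frac{\omega(\delta)}v, \tag{13}
$$

where we have chosen $n=\lceil\omega(\delta)/(v\sqrt a)\rceil$.

For (10), let $E$ be the whole space and $v=c_1t\delta$, with $c_1$ small. By (7), the right side of (13) is at most $C(1+\chi\delta)e^{-ct\delta}$. Sum over $\delta=2^jy/t$, $j\ge0$.

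For (11), we may assume $y\ge2$. By (10), we may also assume $\chi>t$. Take

$$
E=\{N\bar R_t\ge\eta\chi\},\qquad \delta=2^{j-1}y/\sqrt{\chi t},\qquad v=c_2\eta\chi t\delta^2,
$$

with $c_2$ small. Then $\chi\delta\ge2^{j-1}y$ and $\omega(\delta)/v\le C_\eta$. By (8) and Markov's inequality,

$$
a\le e^{-v/512}+\frac{C}{\eta\chi\delta}\le \frac{C_\eta}{2^{j}y}.
$$

Summing (13) over $j\ge0$ completes the proof. ∎

## 4 Parameter Estimation in Equilibrium

From now on $\nu=\pi^N$, and constants may depend on $\theta_0$.

### 4.1 Main Results (Part II)

**Theorem 2.** *Let $\nu=\pi^N$, and suppose that one of the following holds.*

- ***Disordered case:*** $\kappa<\kappa_c$. *Set* $r_{N,t}=1/t$.
- ***Critical case:*** $\kappa=\kappa_c$, $d=1$ *and* $\theta_0\ge\frac14$. *Set* $r_{N,t}=(t+N^{1/4}\sqrt t)^{-1}$.
- ***Clustered case:*** $\kappa>\kappa_c$. *Set* $r_{N,t}=(t+\sqrt{Nt})^{-1}$.

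*Then*

$$
\lim_{y\to\infty}\ \sup_{N\ge2,\ t\ge1}\mathbb P\big(|\hat\theta_t^N-\theta_0|\ge y\,r_{N,t}\big)=0 .
$$

*In the disordered case, the supremum is at most $Ce^{-cy}$. Conversely, there is $c_*>0$ such that, for all $N,t$ and every estimator $\tilde\theta$,*

$$
\max_{\theta\in\{\theta_0,\ \theta_0+2c_*r_{N,t}\}}\mathbb P_\theta\big(|\tilde\theta-\theta|\ge c_*r_{N,t}\big)\ge\tfrac14 ,
$$

*where both hypotheses have the initial law $\nu$.*

Thus adding particles does not improve the rate in the disordered phase.

The theorem also separates two observation schemes which are treated in parallel in [SKPP]. Independent copies of (2), started from the uniform law, are Brownian motions for every $\theta$. They carry no information about the radius, whereas the IPS determines it at rate $1/t$.

### 4.2 Proof of Theorem 2

We need one lemma for each phase. The first uses two-point symmetrisation, as in [BT76].

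**Lemma 3.** *If $\rho\in\mathcal M$ is not uniform, then $R(\rho)>0$.*

*Proof.* Fix $k$ and $a\in\mathbb T$. Let $\varsigma$ be the reflection $x_k\mapsto2a-x_k$, and let $T_+=\{a<x_k<a+\frac12\}$. On $T_+$, define

$$
f=\rho-\rho\circ\varsigma,\qquad K(x,y)=U(x-y)-U(x-\varsigma y).
$$

For $x,y\in T_+$ we have $|x-y|<|x-\varsigma y|$. So $K\ge0$, with strict inequality when $|x-y|<\theta_0$.

Exchange $\rho(x)$ and $\rho(\varsigma x)$ wherever $f(x)<0$. This preserves $H$ and increases $\Phi$ by

$$
\frac12\iint_{T_+^2}K(x,y)\big(|f(x)f(y)|-f(x)f(y)\big)\,\mathrm dx\,\mathrm dy .
$$

Minimality and continuity force $f(x)f(y)\ge0$ whenever $x,y\in T_+$ and $|x-y|<\theta_0$. By (E1),

$$
\log\rho(x)-\log\rho(\varsigma x)=2\int_{T_+}K(x,y)f(y)\,\mathrm dy .
$$

If $x\in T_+$ lies in the closure of $\{f>0\}$, the integrand is non-negative and the integral is positive. Hence $\{f>0\}$ is both open and closed in the connected set $T_+$. The same holds for $\{f<0\}$. So $f$ has a strict sign or vanishes identically.

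If $\hat\rho(e_k)=0$, then $\int_{T_+}f(x)\sin2\pi(x_k-a)\,\mathrm dx=0$, and so $f\equiv0$. As $a$ is arbitrary, $\rho$ does not depend on $x_k$. Thus $R(\rho)=0$ implies $\rho=1$. ∎

The next bound is of a type familiar from Laplace asymptotics [Bol86]. We give a direct proof.

**Lemma 4.** *If $\kappa<\kappa_c$, the densities $\pi^N$ are bounded in $L^p(\mathrm dx)$, uniformly in $N$, for some $p>1$.*

*Proof.* Let $Z_N(\kappa)=\int e^{N\Phi(\mu^N)}\mathrm dx$. Jensen's inequality gives $Z_N\ge1$, so $\|\pi^N\|_p^p\le Z_N(p\kappa)$. It therefore suffices to prove $\sup_NZ_N(\kappa)<\infty$ for every $\kappa<\kappa_c$.

Choose $p>1$ with $p^3\kappa<\kappa_c$, and let $p'$ be its conjugate exponent. Write $\bar U=U^{(1)}+U^{(2)}$, where $U^{(1)}$ is an even trigonometric polynomial with mean zero and $\|U^{(2)}\|_\infty\le\eta$. Split $\Phi=\Phi_1+\Phi_2$ accordingly.

The exponential inequality for bounded degenerate $U$-statistics [AG93, Proposition 2.3] states that, for independent uniform points,

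$$
\Pr\Big(\Big|\frac1N\sum_{i\ne j}U^{(2)}(x^i-x^j)\Big|>y\Big)\le Ce^{-cy/\eta},
$$

with absolute constants. Thus $\int e^{p'N\Phi_2}\mathrm dx\le C$ for small $\eta$. Pinsker's inequality gives $|\Phi_2|\le2\eta H$, so for small $\eta$ we also have $\Phi_1\le p^{-2}H$.

Now $\Phi_1(\mu)$ is a quadratic form in a finite real vector $m(\mu)$ of non-constant Fourier modes. Tile its range by closed cubes $\mathcal C$ of side $N^{-1/2}$, and put $H_{\mathcal C}=\inf\{H(\rho):m(\rho)\in\mathcal C\}$. The Chernoff bound for convex sets [Csi84] gives $\Pr(m(\mu^N)\in\mathcal C)\le e^{-NH_{\mathcal C}}$.

If $H_{\mathcal C}$ is finite, it is attained at some $\rho$, and Pinsker's inequality gives $|m(\rho)|^2\le CH_{\mathcal C}$. Expanding the quadratic form around $m(\rho)$, we obtain on $\mathcal C$

$$
pN\Phi_1\le p^{-1}NH_{\mathcal C}+C\sqrt{NH_{\mathcal C}}+C .
$$

Consequently,

$$
\int e^{pN\Phi_1}\mathrm dx\le C\sum_{\mathcal C}e^{-cNH_{\mathcal C}}\le C\sum_{\mathcal C}e^{-cN\operatorname{dist}(0,\mathcal C)^2}\le C .
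$$

Hölder's inequality completes the proof. ∎

In the critical case, we compare $\pi^N$ with $\tilde\pi^N\propto\exp(N|\hat\mu^N(1)|^2)\,\mathrm dx$. As in the analysis of Curie–Weiss models [EN78], we use the Gaussian identity

$$
e^{bN|m|^2}=\frac N{\pi b}\int_{\mathbb C}e^{2N\operatorname{Re}(\zeta\bar m)-N|\zeta|^2/b}\,\mathrm d\zeta,\qquad b>0. \tag{14}
$$

It shows that, under $\tilde\pi^N$, the particles are conditionally independent with density $\rho_\zeta(x)\propto\exp(2\operatorname{Re}(\zeta e^{2\pi\mathrm ix}))$. The mixing variable $\zeta$ has density proportional to $e^{-N\psi(|\zeta|)}$, where

$$
\psi(s)=s^2-\log\int_{\mathbb T}e^{2s\cos2\pi x}\mathrm dx=s^2-\log\sum_{k\ge0}\frac{s^{2k}}{(k!)^2}.
$$

We have $\psi(s)\asymp\min(s^4,s^2)$, and $\psi(s)\sim s^4/4$ as $s\to0$. Hence the normalising constant of $\tilde\pi^N$ is of order $\sqrt N$, and $N^{1/4}\zeta$ converges in law to a variable with a density.

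**Lemma 5.** *In the critical case, $\mathrm d\pi^N/\mathrm d\tilde\pi^N$ is bounded in $L^p(\tilde\pi^N)$, uniformly in $N$, for some $p>1$.*

*Proof.* Let $r=2\pi\theta_0\in[\pi/2,\pi)$ and $f(s)=\sin s-s\cos s$. Direct integration gives

$$
\Phi(\mu)=\sum_{n\ge1}b_n|\hat\mu(n)|^2,\qquad b_n=\frac{\kappa f(nr)}{2\pi^3n^3}=O(n^{-2}).
$$

By concavity of $\sin$ and $-\cos$ on $[\pi/2,\pi]$,

$$
\frac{f(r)}r\ge\frac2r+\frac{2r}\pi-\frac2\pi-1>0.62 .
$$

For $n\ge2$ we have $|f(nr)|/n^2\le\frac14\sqrt{1+4r^2}<0.525\,r$. Therefore $n|b_n|\le0.85\,b_1$.

We locate the transition by the method of [MR26], whose Hegselmann–Krause example has a different potential. The Lebedev–Milin inequality [MR26, Proposition 1.5] states that, for a real trigonometric polynomial $\xi$ with mean zero and Fourier coefficients $\xi_n$,

$$
\log\int_{\mathbb T}e^\xi\le\sum_{n\ge1}n|\xi_n|^2. \tag{15}
$$

Its dual form is $H(\rho)\ge\sum_{n\ge1}|\hat\rho(n)|^2/n$. So $\Phi\le H$ if $b_1\le1$. If $b_1>1$, this fails for $\rho=1+2s\cos2\pi x$ with small $s$. Thus $b_1=1$ at $\kappa=\kappa_c$, and

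$$
\frac{\mathrm d\pi^N}{\mathrm d\tilde\pi^N}\propto\exp\Big(N\sum_{n\ge2}b_n|\hat\mu^N(n)|^2\Big). \tag{16}
$$

For $n\ge2$, we have $|\hat\rho_\zeta(n)|^2\le C\min(|\zeta|^4,1)\le C\psi(|\zeta|)$. Applying Hoeffding's inequality conditionally on $\zeta$, we find $c_0>0$ with

$$
\sup_{N}\ \sup_{n\ge2}\ \mathbb E_{\tilde\pi^N}\exp\big(c_0N|\hat\mu^N(n)|^2\big)<\infty. \tag{17}
$$

By (17) and Jensen's inequality, the normalising constant in (16) is bounded below.

Choose $p>1$ with $\beta:=0.85\,p^2<1$. Then choose $L\ge2$ with $pp'\sum_{n>L}|b_n|\le c_0$. By (17) and convexity, the factor in (16) coming from $n>L$ is bounded in $L^{pp'}(\tilde\pi^N)$. By Hölder's inequality, it remains to prove

$$
\int\exp\Big(N|\hat\mu^N(1)|^2+\beta N\sum_{n=2}^L\frac{|\hat\mu^N(n)|^2}n\Big)\mathrm dx\le C\sqrt N. \tag{18}
$$

Apply (14) to each mode. With $\xi(x)=2\operatorname{Re}\sum_{n=1}^L\xi_ne^{2\pi\mathrm inx}$, the left side becomes

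$$
CN^L\int_{\mathbb C^L}\exp\Big(N\Big[\log\int e^\xi-|\xi_1|^2-\beta^{-1}\sum_{n=2}^Ln|\xi_n|^2\Big]\Big)\mathrm d\xi_1\cdots\mathrm d\xi_L .
$$

Let $\xi'$ be the first-mode part of $\xi$, let $\xi''=\xi-\xi'$, and fix $\alpha\in(\beta,1)$. Write $\xi=\alpha(\xi'+\xi''/\alpha)+(1-\alpha)\xi'$. Use convexity of $\log\int e^\xi$, and apply (15) to the first term. The square bracket is then at most

$$
-(1-\alpha)\psi(|\xi_1|)-(\beta^{-1}-\alpha^{-1})\sum_{n=2}^Ln|\xi_n|^2 .
$$

So the integral over $\mathbb C^L$ is $O(N^{-1/2}N^{-(L-1)})$, which proves (18). ∎

*Proof of Theorem 2.* Set $\chi=1,\sqrt N,N$ in the three cases, respectively. We first check (9), with $K$ independent of $N$ and $t$. In the clustered case, or whenever $Nh\le1$, it follows from (6).

Suppose that $Nh\ge1$ in one of the other cases. In the disordered case, let $\tilde\pi^N$ denote Lebesgue measure and put $\zeta=0$. Under $\tilde\pi^N$, condition on $\zeta$ and $x^i$. The summands of $NG^i$ are then independent and bounded, with second moments at most $Ce^{4|\zeta|}h$. Since $\int g=0$, their means are bounded by $Ch(e^{4|\zeta|}-1)$.

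The last factor has $L^p$ norm $O(N^{-1/4})$ in the critical case, and vanishes in the disordered case. Rosenthal's inequality therefore gives, for every finite $p\ge1$,

$$
\|q\|_{L^p(\tilde\pi^N)}\le N\|G^1\|^2_{L^{2p}(\tilde\pi^N)}\le C_p(h+\chi h^2). \tag{19}
$$

Lemmas 4 and 5 and Hölder's inequality transfer this bound to $L^2(\pi^N)$. Stationarity then gives (9).

In the disordered case, (10) is the required upper bound. In the other two cases, we claim that

$$
\lim_{\eta\to0}\limsup_{N\to\infty}\pi^N\big(NR(\mu^N)<2\eta\chi\big)=0. \tag{20}
$$

In the clustered case, this follows from (E1) and Lemma 3. In the critical case, $N^{1/4}(|\hat\mu^N(1)|-|\zeta|)\to0$ in $\tilde\pi^N$-probability. Hence (20) holds for $\tilde\pi^N$, and Lemma 5 transfers it to $\pi^N$.

If $N\bar R_t<\eta\chi$, then $NR(\mu_s^N)<2\eta\chi$ for at least half of the times $s\in[0,t]$. So

$$
\mathbb P(N\bar R_t<\eta\chi)\le2\pi^N\big(NR(\mu^N)<2\eta\chi\big).
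$$

Together with (11) and (20), this proves the upper bound for large $N$. Theorem 1 covers any bounded range of $N$.

For the lower bound, put $h=2c_*r_{N,t}$. By Girsanov's theorem on $[-1,t]$, stationarity and (9),

$$
\mathrm{KL}(\mathbb P_{\theta_0}\,\|\,\mathbb P_{\theta_0+h})=\tfrac12(t+1)\,\mathbb E_{\pi^N}q\le C(c_*+c_*^2).
$$

For small $c_*$, we have $\theta_0+h\in\Theta$, and the total variation distance is at most $\frac12$. The two error probabilities then sum to at least $\frac12$. ∎

### 4.3 Main Results (Part III)

Let $\sigma$ be surface measure on $\{|z|=\theta_0\}$, which is counting measure when $d=1$. For a continuous density $\rho$, define

$$
I(\rho)=\kappa^2\int\rho(x)\Big|\int z\,\rho(x-z)\,\sigma(\mathrm dz)\Big|^2\mathrm dx,\qquad
J(\rho)=\kappa^2\theta_0^2\iint\rho(x)\rho(x-z)\,\sigma(\mathrm dz)\,\mathrm dx .
$$

We consider sequences $(N,t)$ of three kinds.

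- **Case A.** $N$ is fixed, $t\to\infty$, and $\kappa>0$ is arbitrary. Set $I=0$ and $J=\frac{N-1}N\kappa^2\theta_0^2\int p_N\,\mathrm d\sigma$, where $p_N$ is the density of $x^1-x^2$ under $\pi^N$.
- **Case B.** $N,t\to\infty$ and $\kappa<\kappa_c$. Set $I=0$ and $J=J(1)=\kappa^2\theta_0^{d+1}|\mathbb S^{d-1}|$.
- **Case C.** $N\to\infty$, $t\ge1$ is arbitrary, $\kappa>\kappa_c$, and $\mathcal M$ consists of the translates of one density $\rho$. Set $I=I(\rho)$ and $J=J(\rho)$.

In Case C, $I>0$. Indeed, $I=\int\rho\,|\partial_\theta(\phi_\theta*\rho)|^2$ at $\theta_0$, and this derivative has a non-zero Fourier coefficient by (4) and Lemma 3. Lemma 6 below verifies the uniqueness condition for all sufficiently large $\kappa$.

Let $W$ be a two-sided Brownian motion, and $\xi$ an independent standard normal variable. For $\lambda\in[0,1]$, set

$$
\mathcal Z_\lambda(u)=\sqrt\lambda\,W(u)-\frac\lambda2|u|+\sqrt{1-\lambda}\,u\xi-\frac{1-\lambda}2u^2 .
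$$

**Theorem 3.** *Let $\nu=\pi^N$, and assume Case A, B or C. Define $\varepsilon>0$ by $Jt\varepsilon+INt\varepsilon^2=1$, and suppose that $Jt\varepsilon\to\lambda$. Then $\ell(\theta_0+\varepsilon\,\cdot)$ converges in law to $\mathcal Z_\lambda$ for the locally uniform topology, and*

$$
\frac{\hat\theta_t^N-\theta_0}\varepsilon\xrightarrow{\mathcal D}\operatorname*{arg\,max}_{u\in\mathbb R}\mathcal Z_\lambda(u),\qquad\max_\Theta\ell\xrightarrow{\mathcal D}\max_{u\in\mathbb R}\mathcal Z_\lambda(u).
$$

In Cases A and B, $\lambda=1$. The maximiser of $\mathcal Z_1$ has second moment $26$ [IK81], and (10) gives uniform integrability. Hence

$$
t^2\,\mathbb E(\hat\theta_t^N-\theta_0)^2\to26/J^2 .
$$

In Case C, $\lambda$ is determined by

$$
\frac{1-\lambda}{\lambda^2}=\lim\frac{IN}{J^2t}.
$$

If $t\ll N$, then $\sqrt{Nt}(\hat\theta_t^N-\theta_0)$ converges in law to $\mathcal N(0,1/I)$, as the smooth theory of [SKPP] would predict. If $t\gg N$, the limit is of pure change-point type. If $t/N$ has a finite positive limit, both terms survive.

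A confidence set can be constructed without knowing which regime applies. We invert the likelihood ratio, as is done for threshold regression in [Han00].

**Corollary 1.** *Let $\nu=\pi^N$ and $\alpha\in(0,1)$. Along every sequence in Case A, B or C, the set*

$$
\big\{\theta\in\Theta:\ \mathcal L_t^N(\theta)\ge\mathcal L_t^N(\hat\theta_t^N)-\log(2/\alpha)\big\}
$$

*contains $\theta_0$ with probability at least $1-\alpha-o(1)$. When $\lambda=1$, this probability tends to $(1-\alpha/2)^2$.*

For comparison, the usual $95\%$ threshold from Wilks' theorem has limiting coverage $(1-e^{-1.92})^2\approx73\%$ when $\lambda=1$.

### 4.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* In every case $\varepsilon\to0$. Fix $u<v$, and take $\theta=\theta_0+\varepsilon u$ and $\theta'=\theta_0+\varepsilon v$. The main step is to show that

$$
Q(\theta,\theta')-Jth-INth^2\xrightarrow{\mathbb P}0. \tag{21}
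$$

Write $g_{ij}=g(x^i-x^j)$, and split $q=q_1+q_2$, where

$$
q_1=\frac1{N^2}\sum_{i\ne j}|g_{ij}|^2,\qquad q_2=\frac1{N^2}\sum_{i,j,l\text{ distinct}}\langle g_{ij},g_{il}\rangle .
$$

**Step 1: pairs.** We show that $\int_0^tq_1\,\mathrm ds-Jth\to0$ in probability. If $\lambda=0$, then $th\to0$, and this follows from $\mathbb Eq_1\le Ch$. Otherwise $t\to\infty$.

Let $f=|g|^2/h$, so that $\int f\to J(1)$. Fix a small $\delta>0$, and a continuous radial probability density $f_\delta$ supported in $\{||z|-\theta_0|\le\delta\}$. Let $\Psi$ be the radial solution of the Poisson equation $\Delta\Psi=f-(\int f)f_\delta$ given by

$$
\Psi(0)=0,\qquad\Psi'(r)=r^{1-d}\int_0^r\Big(f(s)-\Big(\int f\Big)f_\delta(s)\Big)s^{d-1}\mathrm ds .
$$

For small $\varepsilon$, the gradient of $\Psi$ is bounded by $C$ and supported in the same annulus as $f_\delta$. So $\Psi$ defines a $W^{2,\infty}$ function on the torus.

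Apply the Itô–Krylov formula to $\Psi(x_s^i-x_s^j)$. The boundary term is bounded, and the martingale has variance at most $Ct$. By (E2), the first-order drift term has expected absolute value at most $C\delta t$. Therefore

$$
\mathbb E\Big|\frac1t\int_0^t\Delta\Psi(x_s^i-x_s^j)\,\mathrm ds\Big|\le C(\delta+t^{-1/2}). \tag{22}
$$

The time average of $N^{-2}\sum_{i\ne j}f_\delta(x_s^i-x_s^j)$ converges in probability to a constant. This follows from the ergodic theorem in Case A, and from (E1) and stationarity in Cases B and C. The relevant densities are Lipschitz, so the constant is $J/J(1)+O(\delta)$. Average (22) over pairs and let $\delta\to0$. This gives $(th)^{-1}\int_0^tq_1\,\mathrm ds\to J$.

**Step 2: triples.** We show that $\int_0^tq_2\,\mathrm ds-INth^2\to0$ in $L^1$. By (E2), $\mathbb E|q_2|\le CNh^2$. This suffices if $Nth^2\to0$, and in particular in Case A. Passing to subsequences, we may assume $Nth^2\ge c$. Since $th\le C$, we then have $Nh\ge c$.

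In the expansion of $q_2^2$, associate with each term the multigraph whose four edges are the index pairs of its factors $g_{ij}$.

*Case B.* Integrate against Lebesgue measure. Any graph with a vertex of degree one contributes zero, because $\int g=0$. The remaining graphs are connected and have three or four vertices. Integrating along a spanning tree gives

$$
\int q_2^2\,\mathrm dx\le CN^{-4}(N^3h^2+N^4h^3)=o(h^2).
$$

The proof of (19) applies equally when $Nh\ge c$. Rosenthal's inequality also gives $\|q_1\|_{L^p(\mathrm dx)}\le C_ph$ in this range. So $q_2/h$ is bounded in every $L^p(\mathrm dx)$ with $p<\infty$, and by interpolation it tends to zero in each. Lemma 4 gives $\mathbb E_{\pi^N}|q_2|=o(h)$, which suffices.

*Case C.* By (E1), (E2) and translation invariance, the $m$-particle marginal density converges uniformly to $\int\rho(\cdot-a)^{\otimes m}\mathrm da$. The function

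$$
k(x,y,z)=h^{-2}\langle g(x-y),g(x-z)\rangle
$$

is translation invariant and bounded in $L^1$. It satisfies

$$
\int k\,\rho^{\otimes3}=\int\rho\,|g*\rho/h|^2\to I .
$$

Hence $q_2/(Nh^2)$ has mean tending to $I$. In its second moment, the terms with disjoint triples contribute $I^2+o(1)$.

If two triples share $m\in\{1,2,3\}$ indices, their graph is connected and has $6-m$ vertices. By (E2) and integration along a spanning tree, all such terms together contribute at most

$$
CN^{-6}h^{-4}N^{6-m}h^{5-m}=Ch(Nh)^{-m}\to0 .
$$

Thus $q_2/(Nh^2)\to I$ in $L^2(\pi^N)$. Since $Nth^2$ is bounded, this completes the proof of (21).

**Step 3: conclusion.** By (21) and polarisation, the covariation of $M(\theta_0+\varepsilon u)$ and $M(\theta_0+\varepsilon v)$ converges in probability to

$$
\lambda\min(|u|,|v|)\mathbb 1_{\{uv>0\}}+(1-\lambda)uv .
$$

The central limit theorem for continuous martingales and (3) give convergence of the finite-dimensional distributions.

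Condition (9) holds with $\chi=N$ in Cases A and C, and with $\chi=1$ in Case B. In each case, $\varepsilon\asymp(t+\sqrt{\chi t})^{-1}$, and so $\omega(\varepsilon|u|)\le C(|u|+u^2)$. The fourth moment bounds in Lemma 2 therefore give tightness for the locally uniform topology. Theorems 1 and 2 show that $(\hat\theta_t^N-\theta_0)/\varepsilon$ is tight.

Finally, $\mathcal Z_\lambda(u)\to-\infty$ as $|u|\to\infty$. A continuous Gaussian process on $\mathbb R$ with non-degenerate increments almost surely has at most one maximiser [KP90, Lemma 2.6]. The remaining assertions follow by the continuous mapping theorem on large compact intervals. ∎

*Proof of Corollary 1.* By passing to subsequences, we may assume that $Jt\varepsilon$ converges. For $u\ge0$, write $\mathcal Z_\lambda(u)=X(u)-s(u)/2$, where $X$ is centred with variance $s(u)=\lambda u+(1-\lambda)u^2$. For $0\le u\le v$,

$$
\mathbb E[X(u)X(v)]=\lambda u+(1-\lambda)uv\ge s(u).
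$$

Thus $X$ has the same variances as $W(s(\cdot))$, and covariances at least as large. Slepian's inequality gives, for $y>0$,

$$
\Pr\Big(\sup_{u\ge0}\mathcal Z_\lambda(u)>y\Big)\le\Pr\Big(\sup_{s\ge0}\big(W(s)-s/2\big)>y\Big)=e^{-y}.
$$

By symmetry and continuity of the bound, $\Pr(\max\mathcal Z_\lambda\ge y)\le2e^{-y}$. Take $y=\log(2/\alpha)$ and apply Theorem 3. When $\lambda=1$, the two one-sided suprema are independent standard exponential variables, which gives the last assertion. ∎

It remains to verify the uniqueness condition for strong interactions.

**Lemma 6.** *For all sufficiently large $\kappa$, the free energy has a unique minimiser up to translation.*

*Proof.* Let $u(z)=\min(|z|^2,\theta_0^2)$. For $\rho\in\mathcal M$, put $V=u*\rho$, so that $\rho\propto e^{-\kappa V}$. Up to a constant, the free energy is $H(\rho)+\frac\kappa2\int V\rho$. Comparison with the uniform law on a ball of radius $\kappa^{-1/2}$ gives $\int V\rho\le C\kappa^{-1}\log\kappa$. In this proof, constants do not depend on $\kappa$.

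Translate $\rho$ so that $V$ is minimal at $0$. Then $\nabla V(0)=0$ and $V(0)\le C\kappa^{-1}\log\kappa$. Hence $V\to u$ uniformly as $\kappa\to\infty$, and uniformly over such minimisers. It follows that $\rho(A)\le e^{-c\kappa}$ for large $\kappa$, where $A=\{|x|>\theta_0/2\}$. Moreover,

$$
V(x)=V(0)+|x|^2+\int e(x,y)\rho(y)\,\mathrm dy,
$$

where

$$
e(x,y)=u(x-y)-u(-y)-x\cdot\nabla u(-y)-|x|^2 .
$$

The function $e$ is bounded, and vanishes almost everywhere on $A^c\times A^c$.

Let $\rho_1,\rho_2$ be two minimisers centred in this way, and put $f=\rho_1-\rho_2$. Then

$$
S:=\int f\log\frac{\rho_1}{\rho_2}=-\kappa\iint e(x,y)f(x)f(y)\,\mathrm dx\,\mathrm dy\le C\kappa\|f\|_1\|f\mathbb 1_A\|_1 .
$$

Since $S\ge\int f^2/(\rho_1+\rho_2)$, Cauchy–Schwarz gives $\|f\|_1^2\le2S$ and $\|f\mathbb 1_A\|_1^2\le2e^{-c\kappa}S$. Thus $S\le C\kappa e^{-c\kappa/2}S$, which forces $S=0$ for large $\kappa$. ∎

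## 5 Conclusions

The confidence radius can be estimated without smoothing the kernel. Pairs of particles crossing the radius give an error of order $1/t$. In equilibrium, a larger population improves this rate in the clustered phase once $N\gg t$, and at the critical points treated here once $N\gg t^2$. It never does so in the disordered phase.

Our results assume a periodic state space and a known interaction strength. We have not determined the rate at the remaining critical points, or the critical limit law as $N\to\infty$. It would also be interesting to find a stochastic gradient estimator, in the style of [SKPP23], which attains these rates.
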